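# One line and n segments

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Random-Edge simplex algorithm on linear programs in general position with $r$ equations and $n$ variables that have both lower and upper bounds. Already for $r=1$, Bland's rule can take exponentially many pivots on such a program. We show that for every fixed $r$ the expected number of Random-Edge pivots is polynomial in $n$, independently of the numerical data. The worst case is $\Theta(n^2)$ for $r=1$, and lies between $\Omega(n^{r/28})$ and $n^{r^{O(\log r)}}$ for fixed $r\ge2$. A polynomial bound holds more generally when the circuits of the constraint matrix have bounded size. This leads to a dichotomy. Suppose the equations come in blocks of at most $s$, for a fixed $s\ge 9$, and the blocks interact along a graph from a subgraph-closed class. Then Random-Edge is polynomial if and only if the class excludes some path.

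**Keywords:** simplex algorithm, Random-Edge, bounded variables, circuits, block structure.

## 1 Introduction

Let $n$ segments and a vertical line $\ell$ be given in $\mathbf R^{r+1}$. Take $r$ of the segments and one endpoint of each of the others. Their Minkowski sum is an $r$-dimensional parallelotope, which we call a *tile*. Suppose $\ell$ pierces it. Replacing one of the chosen endpoints by its whole segment sweeps the tile upwards or downwards. In the first case we call the segment *improving*, and $\ell$ leaves the swept body through a higher tile. We repeat this step, each time with a random improving segment, until there is none.

If the $j$th segment joins $0$ to $u_j(a_j,c_j)$ and $\ell=\{b\}\times\mathbf R$, the pierced tiles are the vertices of the linear program

$$\text{maximize } c^Tx\quad\text{subject to}\quad Ax=b,\quad 0\le x\le u, \tag{1}$$

where $A=(a_1,\dots,a_n)$ has $r$ rows and rank $r$. The process is the Random-Edge simplex algorithm (Figure 1).

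> $x\leftarrow$ a starting vertex;
> **while** some variable is improving at $x$ **do**
>   choose an improving variable $j$ uniformly at random;
>   move $x$ along the edge on which $x_j$ leaves its bound;
>
> *Figure 1: Random-Edge with bounded variables.*

A *circuit* of $A$ is a minimal dependent set of columns, and a *circuit vector* is a kernel vector whose support is a circuit. All our programs are in *general position*. This means that every vertex has exactly $r$ variables strictly between their bounds (the *basic* ones), and that $c^Tz\neq0$ for all circuit vectors $z$. The usual perturbation of $b$ and $c$ achieves this without changing $A$. Every step counts as a pivot, including one in which the entering variable goes to its opposite bound.

Gärtner, Solymosi, Tschirschnitz, Valtr and Welzl [8] analyzed two equations without upper bounds, where the segments give way to points, and found a worst case of $\Theta(\log^2n)$ pivots. Milatz [13] proved a lower bound of $\Omega(\log^rn)$ for $r$ equations. These programs have at most $n^r$ vertices, so every pivot rule is polynomial on them. The same is true in fixed dimension [9].

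Much less is known when there are exponentially many vertices. Random-Edge is quadratic on Klee–Minty cubes [6, 1] and superpolynomial in general [5], and the general upper bound of [7] saves only a polynomial factor over the number of vertices. Bounds in the style of Kitahara and Mizuno [11] depend on the numerical data.

Upper bounds on the variables put (1) in this harder class. With a single equation, Bland's rule can be exponential (see the appendix), and finding a shortest improving path is NP-hard [2]. For fixed $r$, the program can be solved in linear time by other means [15]. The parametric simplex method is also polynomial, because it never uses a circuit twice. Random-Edge has no such protection, and we know of no earlier polynomial bound for it, even for $r=1$.

We prove the following.

* If all circuits of $A$ have at most $k$ elements, where $k\ge2$, Random-Edge takes $n^{k^{O(\log k)}}$ expected pivots, whatever the data and the starting vertex (Theorem 1). This covers a fixed number of equations, transportation problems with a fixed number of sources, and block-angular programs with boundedly many linking equations and equations per block.
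* For one equation the worst case is $\Theta(n^2)$ (Theorem 2).
* The exponent must grow. For every fixed $r$, some programs with $r$ equations need $\Omega(n^{r/28})$ expected pivots (Theorem 3). So there is no bound of the form $g(r)\,n^{O(1)}$.
* Among subgraph-closed classes of block patterns, with a fixed block size of at least nine, long paths are the only obstruction to a polynomial bound (Theorem 4).

We do not determine the exact exponent for $r\geq2$.

The upper bound combines three known tools: circuit augmentation [4], Kalai's bound on monotone diameters [10], and a lemma of Goemans [14]. Most of the work is in the lower bound. From Klee and Minty [12] we take the idea that each level reverses the objective of the level below. From Friedmann, Hansen and Zwick [5] we take the idea of delaying a good move by splitting it into small steps that keep being undone. Both constructions use a growing number of equations, whereas ours has to keep running with a constant number.

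## 2 Upper Bounds

**Warm-up.** Let $r=1$. A variable with coefficient zero enters at most once, and we set such variables aside. After scaling and reflecting the others, the equation reads $\sum x_j=b$ and the costs are distinct. Call $x_j$ *empty* if $x_j=0$ and *full* if $x_j=u_j$. The improving variables are the empty ones with higher cost than the basic variable and the full ones with lower cost.

A variable is *settled* if it and all variables of higher cost are full, or if it and all variables of lower cost are empty. Settled variables never move again. At a non-optimal vertex, let $x_i$ and $x_j$ be the unsettled variables of highest and lowest cost. We wait until one of them settles.

While $x_i$ is empty it is improving, so it enters within $n$ expected pivots. It is then full or basic, and while it is basic it only grows. During that time $x_j$ is full and improving, so it enters within another $n$ expected pivots. This fills $x_i$ or empties $x_j$. Hence Random-Edge takes at most $2n^2$ expected pivots.

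For $r\ge2$ the variables have no such linear order, and we measure progress by the objective. Let $x^*$ be the optimum and put $\operatorname{gap}(x)=c^T(x^*-x)$. Assume that all circuits have at most $k$ elements. For a vertex $x$ and a nonbasic index $j$, let $z^j$ be the kernel vector that is $1$ at $j$ and $0$ at the other nonbasic indices. It is a circuit vector.

**Short Paths that Gain Much.** Let $\Delta(d,m)$ be the largest length of a shortest improving path from a vertex to the optimum, over all polytopes of dimension at most $d$ with at most $m$ facets and all generic linear objectives. By Kalai's bound ([10]; see [16, Theorem 3.10]),
$$\Delta(d,m)\le 2m^{1+\log_2d}.$$
Put $L=\Delta(k,2k^2)$.

**Claim 1.** *From every non-optimal vertex $x$, an improving path of at most $L$ edges leads to a vertex $x'$ with $\operatorname{gap}(x')\le(1-1/n)\operatorname{gap}(x)$.*

*Proof.* The kernel vector $x^*-x$ is a sum of at most $n$ circuit vectors that agree with it in sign wherever they are nonzero (see [4]). One summand $z$ has $c^Tz\ge\operatorname{gap}(x)/n$. By the sign condition, $x+z$ is feasible.

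Let $J$ be the set of nonbasic indices in the support of $z$. Consider the face on which all other nonbasic variables keep their values. It contains $x$ and $x+z$. Its directions are spanned by the $z^j$ with $j\in J$, so its dimension is at most $k$, and at most $k^2$ coordinates vary on it. It therefore has at most $2k^2$ facets. Take for $x'$ its best vertex. ∎

**Halvings as Milestones.** Claim 1 already gives a bound that depends on the bit length of the data. To remove this dependence, we show that the gap takes only polynomially many orders of magnitude.

**Claim 2.** *If $x^1,\dots,x^T$ are vertices with $0<\operatorname{gap}(x^{t+1})\le\operatorname{gap}(x^t)/2$ for all $t<T$, then $T=O(kn^k\log n)$.*

*Proof.* At any vertex $x$,
$$\operatorname{gap}(x)=\sum_{j\text{ nonbasic}}(x^*_j-x_j)\,c^Tz^j .$$
Each term is determined by a circuit, an element $j$ of it, and one of the two bounds of $x_j$. There are $m\le 2n^k$ such triples. Hence there is one vector $g\in\mathbf R^m$ such that $\operatorname{gap}(x^t)=g^Tv_t$ with $v_t\in\{0,1\}^m$ for all $t$.

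The rest is Goemans' argument [14]. The system
$$y^Tv_t\ge2y^Tv_{t+1}\quad(t<T),\qquad y^Tv_T\ge1$$
is solved by a multiple of $g$. Its coefficients are integers of absolute value at most 2. By Cramer's rule it has a solution with entries of absolute value at most $2^mm!$. So $2^{T-1}\le m2^mm!$, and $T=O(m\log m)$. ∎

Now cut the walk into *attempts*. At the start of an attempt, fix a path as in Claim 1. The attempt ends when the walk completes this path (a success) or deviates from it. It takes at most $L$ pivots and, given the past, succeeds with probability at least $n^{-L}$. Any $n$ successes halve the gap, so by Claim 2 there are $O(kn^{k+1}\log n)$ successes in all.

**Theorem 1.** *Let (1) be in general position, and let all circuits of $A$ have at most $k$ elements, $k\ge2$. From any starting vertex, the expected number of Random-Edge pivots is*
$$O(kL\,n^{L+k+1}\log n),\qquad L=\Delta(k,2k^2)=k^{O(\log k)}.$$
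*For $r$ equations, this holds with $k=r+1$.*

For $r$ equations, only $2r+1$ coordinates can vary on the face in Claim 1, so $L=\Delta(r+1,4r+2)$ suffices. The proof also gives a polynomial bound for any rule that, given the past, takes each improving edge with probability at least $n^{-O(1)}$.

**Block Structure.** Let $G$ be a graph. We say that $A$ has *pattern $(G,s)$* if its rows can be assigned to the vertices of $G$, at most $s$ to each, so that rows with nonzero entries in a common column belong to equal or adjacent vertices. The following link between depth and circuits is known (compare [3]).

**Claim 3.** *If $A$ has pattern $(G,s)$ and $G$ has no path on $t+1$ vertices, then all circuits of $A$ have at most $(s+1)^t$ elements.*

*Proof.* Suppose $M'$ arises from a matrix $M$ by appending at most $s$ rows, and let $C$ be a circuit of $M'$. The kernel vectors of $M$ supported in $C$ form a space of dimension at most $s+1$, which has a basis of circuit vectors. So $C$ is covered by $s+1$ circuits of $M$.

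A depth-first forest of $G$ has at most $t$ layers, and every edge of $G$ joins an ancestor to a descendant. Thus $A$ is built from matrices without rows by forming direct sums and appending at most $s$ rows, with the latter operation nested at most $t$ deep. A matrix without rows has circuits of size one, and direct sums create no new circuits. ∎

## 3 Lower Bounds

**One Equation.** Let $t_1=0$ and $t_2=1$, and let $t_3,\dots,t_n$ be independent fair bits. Take
$$u_j=2^{n-j},\qquad c_j=(2t_j-1)(n+1-j),\qquad \sum_jx_j=\tfrac12+\sum_jt_ju_j .$$
Let $\sigma\ne t$ be a bit string, let $p$ be its first *wrong* position (where $\sigma_p\neq t_p$), and let $f<p$. Put $x_j=\sigma_ju_j$ for $j\ne f$. Then
$$x_f-t_fu_f=\tfrac12+\sum_{j\ge p}(t_j-\sigma_j)u_j$$
has the sign of $t_p-\sigma_p$ and absolute value less than $u_f$. So $(\sigma,f)$ describes a vertex exactly if $t_f=\sigma_p$.

At such a vertex, the improving indices are the $j>f$ with $\sigma_j=\sigma_p$. Entering $j<p$ leads to $(\sigma,j)$. Entering $j>p$ flips $\sigma_j$. Entering $p$ flips $\sigma_p$, and if a wrong position remains, exactly one of $f$ and $p$ fits as the new basic index. We ignore the pivots that only change $f$. The process then flips a uniformly random bit among the $j\ge p$ with $\sigma_j=\sigma_p$.

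Start at $\sigma=0$, $f=1$. Fix $p$ with $3\le p\le n-2$, and consider the first moment at which no position before $p$ is wrong. So far the bits $\sigma_p,\dots,\sigma_n$ have been treated symmetrically and independently of $t_p$. Among any three bits two agree, so each later bit equals $\sigma_p$ with probability at least $1/3$. Independently, position $p$ is wrong with probability $1/2$. In that case each later bit equal to $\sigma_p$ is flipped before it with probability $1/2$.

The expected number of pivots is therefore at least $\sum_{p=3}^{n-2}(n-p)/12$, and some choice of $t$ attains this. The warm-up gives the matching upper bound.

**Theorem 2.** *For programs (1) in general position with one equation, the worst-case expected number of Random-Edge pivots is $\Theta(n^2)$.*

**The Plan for More Equations.** By Claim 1, a large gain is always a few pivots away. A slow instance must keep undoing those pivots before they add up. We do this with a *shaker*, a subsystem that pivots very often and reverses certain short edges each time.

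The shaker uses up its variables unless its own objective is reversed now and then. This is done by a slower level 1, which is in turn reversed by level 2, and so on up to level $D$. A step of level $i$ needs $i+1$ rare pivots in quick succession. So the shaker keeps the levels slow, and the levels keep the shaker running.

**The Construction.** Fix $D\ge1$, and let $q$ be a large even integer. A *pool of size $m$* is a quantity in $[0,m]$, written as the sum of $m$ variables in $[0,1]$.

Level 0, the shaker, consists of two pools $P_0,Q_0$ of size $q^4$. Level $i$, for $1\le i\le D$, consists of two *trains*. Each has $i+1$ *cars*, numbered $0,\dots,i$, and each car is a pool of size $q^2$. We write $P_i,Q_i$ for the two cars numbered 0, and $S$ for the vector of all cars of all levels. A vector in this car space is a *translation* if it is constant on each train.

The cars are coupled by a linear map $\Phi$ on car space, independent of $q$, with two properties.

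* **(Φ1)** $\Phi$ vanishes on translations. Every vector in its kernel with at most $D+3$ nonzero entries is a translation.
* **(Φ2)** On the vectors $\xi$ supported on one train of level $i$, there are $i$ coordinates of $\Phi\xi$ equal to $\xi_1-\xi_0,\dots,\xi_i-\xi_{i-1}$. All other coordinates have absolute value at most $\frac12\max_j|\xi_j-\xi_{j-1}|$.

There is such a map with $2D+3$ coordinates. For $j\le D$, let coordinate $j$ be the sum of $\xi_j-\xi_{j-1}$ over all trains that have a car $j$. For the other coordinates, take a small multiple of a generic linear map from car space modulo translations to $\mathbf R^{D+3}$. A generic map is injective on any finitely many given subspaces of dimension at most $D+3$, which gives (Φ1). From now on, constants depend only on $D$ and $\Phi$ unless we say otherwise.

Put $\delta=1/(20q^4)$ and $\gamma_i=(2/\delta)^i$. We maximize
$$2\gamma_D(P_D+Q_D)-\sum_{i=1}^D\gamma_i|w_i|$$
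subject to
$$P_0-Q_0=\tfrac12+h(S),\tag{2}$$
$$-\varepsilon\le(\Phi S)_j\le\varepsilon\quad\text{for all } j,\tag{3}$$
$$0\le P_i-Q_i\le1\quad(1\le i\le D),\tag{4}$$
$$w_i=P_i-Q_i-\tfrac12+\delta(P_{i-1}+Q_{i-1})\quad(1\le i\le D).\tag{5}$$
The last term of (5) always lies in $[0,0.1]$.

Here $h$ is a linear form that vanishes on translations. Finitely many lines through the origin of car space are intersections of kernels of the forms $S_j$, $(\Phi S)_j$ and $P_i-Q_i$. We choose $h$ generic and then scale it, so that
$$|h(\xi)|\ge10D\gamma_D\|\xi\|_\infty\tag{6}$$
on each of these lines that does not consist of translations.

Call a feasible point *tame* if $S$ differs from an integer translation in at most $D+3$ entries. By (Φ1) and (3), $S$ is then within $O(\varepsilon)$ of a translation. Choose $\varepsilon>0$ so small that at tame points $|h(S)|<0.01$ and the cars of any one train differ by less than $0.01$.

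To reach the form (1), give each inequality in (3) and (4) a slack. Replace $w_i$ by $w_i^+-w_i^-$ and $|w_i|$ by $w_i^++w_i^-$. Write each slack and each $w_i^\pm$ as a sum of $q^3$ nonnegative *slack variables*, whose upper bounds exceed every feasible value of a slack or of $|w_i|$.

Next, perturb the right-hand sides generically by amounts far smaller than $\varepsilon$, relaxing all inequalities. Then perturb the costs generically, so little that no strictly improving edge is lost. The program is now in general position. It has $n=\Theta(q^4)$ variables and, for the map $\Phi$ above, $7D+7$ equations.

**Walls and Moves.** We follow only the values of the pools, which form a point in the hyperplane (2). There are three kinds of *walls*: the hyperplanes on which a pool has an integer value, the boundaries of (3) and (4), and the *folds* $w_i=0$.

Group the variables by the pool, slack or $w_i$ to which they belong. The columns in a group are parallel, so a group has at most one basic variable. Raising $w_i^+$ and $w_i^-$ together is never improving, so on our walk no slack variable will reach its upper bound. Hence a group has no basic variable exactly if the point is on a wall of that group. These walls are independent and determine the point.

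If a variable enters whose group already has a basic variable, the point stays where it is. Any other pivot is a *move*: the point leaves one wall and travels along all the others until it meets a new wall. A move off a boundary or a fold can be triggered by $q^3$ variables. If a pool of size $m$ has the integer value $a$, an upward move can be triggered by $m-a$ variables and a downward move by $a$ variables.

Consider a tame vertex. A train is *loose* if none of its cars is an integer. If $w_i=0$, then $P_i-Q_i\in[0.39,0.51]$. In that case level $i$ has a loose train, and its inequalities (4) are not tight.

Suppose we translate one or both trains of level $i$, or $P_0$ and $Q_0$ together if $i=0$, so that $P_i+Q_i$ changes at speed $v$. Let $l>i$ be the first level with $w_l\ne0$, or $l=D+1$ if there is none. We *compensate* by translating a loose train on each of the levels $i+1,\dots,l-1$, so that these levels stay on their folds. None of this affects (2) or (3).

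Under compensation, $P_{l-1}+Q_{l-1}$ changes at speed $\pm\delta^{l-1-i}v$. Through $w_l$, or directly if $l=D+1$, this sum has coefficient $\pm2\gamma_{l-1}$ in the objective. So, apart from the term $-\gamma_i|w_i|$, the objective changes at speed
$$d_i\,2^{\,l-i}\gamma_i\,v,\qquad d_i\in\{-1,+1\}.\tag{7}$$

**Claim 4.** *At a tame vertex, exactly one of $P_0,Q_0$ is an integer. Each level $i\geq1$ has at most one loose train. If it has one, then $w_i=0$ or one of its inequalities (4) is tight. A compensated translation meets no new wall on the higher levels.*

*Proof.* By (2), $P_0$ and $Q_0$ are not both integers. If one of the first three statements failed, we could translate the shaker, the two loose trains together, or the single loose train. After compensation this motion would stay on all walls through the vertex, which is impossible.

On a level that lies on its fold, the other train is therefore within $0.01$ of an integer. So the loose train stays more than $1/3$ away from the integers during compensation. On a level $l$ off its fold, $P_l-Q_l$ is within $0.03$ of $0$ or $1$, so changes on level $l-1$ cannot make $w_l$ vanish. ∎

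In particular, the *direction* $d_i$ in (7) is well defined. Put $o_i=\lfloor P_i\rfloor+\lfloor Q_i\rfloor$. We use three kinds of moves at tame vertices.

(a) A *shaker step* leaves the integer wall of the shaker in direction $d_0$. It is a compensated translation, and by (7) it is the only improving move off this wall. It ends when the other shaker pool becomes an integer. It changes $o_0$ by $d_0$, and it changes neither $d_0$ nor the other walls through the point.

(b) A move that translates one train of level $i$ in direction $d_i$, with compensation, is improving. Indeed, by (7) the objective grows at rate at least $2\gamma_i-\gamma_i$.

(c) Suppose the point is on no fold, and a move changes $S$ in a direction $\xi$ that is not a translation. One shaker pool stays fixed, so by (2) the sum $P_0+Q_0$ changes at speed $\pm h(\xi)$. The sign is determined by the parity of $o_0$. This contributes $\pm2h(\xi)$ to the objective, which by (6) outweighs all other terms. So the move is improving for one of the two parities.

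Call a move *available* if it is improving for at least one parity of $o_0$.

A *rest state* is a tame vertex at which all cars are integers. At rest, the cars of each train coincide, $P_i-Q_i\in\{0,1\}$ for $i\geq1$, and the point is on no boundary or fold. Moreover $d_D=+1$, and for $i<D$ the direction $d_i=-\operatorname{sign}w_{i+1}$ alternates with the parity of $o_{i+1}$. We start in the rest state with all cars at $q^2/2$ and $Q_0=q^4/2$.

In the next two claims, any number of shaker steps may occur between the moves.

**Claim 5.** *From any tame vertex, a rest state can be reached by $O(1)$ available moves, all triggered by slack variables. If the vertex is on no fold, no car changes its nearest integer on the way.*

*Proof.* First leave the folds one at a time by moves of kind (b). By Claim 4, no new fold is met.

Now suppose the point is on no fold and not at rest. Let $Z$ consist of the integer walls of cars through the point, together with the tight inequality (4) of each level that has a loose train. Let $F$ be the polytope of all car vectors that satisfy (3) and (4), lie on the walls in $Z$, and keep each non-integer car in its present closed unit interval.

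The points of $F$ are tame. On $F$, each train either has a fixed integer car or is tied by (4) to a train that has one. Hence every train stays within $0.03$ of one integer, and no fold or new shaker wall is met. Also, no edge of $F$ is parallel to a translation. By (c), every edge of $F$ is available in both directions.

Round all cars to their nearest integers, except that car 0 of each loose train is placed so as to keep its inequality (4) tight. That car misses its integer only by the perturbation of (4). The resulting vector therefore satisfies (3) and (4) and lies on the walls in $Z$. Since every train has at least two cars, it has more integer cars than the present one. So the segment towards it reaches a new integer wall inside $F$, and some vertex of $F$ lies on such a wall.

Follow a shortest edge path in $F$ to such a vertex. Each of its moves leaves a boundary of (3) or (4). Its length is $O(1)$, since $F$ has $O(1)$ facets. After at most $D+3$ repetitions, all cars are integers. ∎

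**Claim 6.** *Let $i\ge1$, and consider a rest state with $0<P_i,Q_i<q^2$. There is a sequence of $O(1)$ available moves that first returns to rest with $o_i$ changed by $d_i$. Exactly $i+1$ of them move a car of level $i$ off its integer, in direction $d_i$. The others are triggered by slack variables.*

*Proof.* Take the train whose shift by $d_i$ keeps $P_i-Q_i$ in $\{0,1\}$. Release its cars $i,i-1,\dots,1$ in this order, in direction $d_i$. By (Φ2), releasing car $j$ moves cars $j,\dots,i$ together until the inequality (3) between cars $j-1$ and $j$ is tight. These moves are of kind (c).

Now release car 0. The train is translated until it meets the fold. A slack variable lets it continue, until car $i$ reaches the next integer. Both moves are of kind (b). Finish with Claim 5. ∎

**Rounds.** As in the slow process of [8], we repeatedly pick one of all $n$ variables at random and pivot if it is improving. The resulting pivots are those of Random-Edge. A pick outside the shaker is a *tick*. There are $N=\Theta(q^3)$ variables outside the shaker, and the ticks are independent and uniform among them.

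Let $y_i$ be $o_i$ divided by twice the pool size of level $i$. Initially $y_i=1/2$. We will choose numbers $\eta_0,\dots,\eta_D\in(0,1/4]$ that do not depend on $q$. A rest state is *safe* if $\eta_i\le y_i\le1-\eta_i$ for all $i$.

A *round* begins in a safe rest state and lasts until the first tick that leaves the walk at rest. It *fails*, and is cut off, at the first tick by which it has seen $D+4$ picks of car variables or more than $q^3$ shaker steps. No car variable is basic at rest, so a car variable can change during the round only after it has been picked. Until failure, all points are therefore tame.

Let $X_i$ be the change of $y_i$ in a round, with $X_i=0$ on failure. Let $X_i^+$ and $X_i^-$ be its positive and negative parts, and put $\lambda_i=q^{-i-2}$.

**Claim 7.** *There are constants $C\ge1\ge\kappa>0$, independent of the $\eta_i$, such that the following holds for every round once $q$ is large enough in terms of the $\eta_i$. Here $y_i$ and $d_i$ refer to the start of the round.*

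1. *The round fails with probability at most $Cq^{-D-4}$, and $|X_i|\le1/q$.*
2. *$\mathrm E(X_i^+)\le C(1-y_i)\lambda_i/q$ and $\mathrm E(X_i^-)\le Cy_i\lambda_i/q$.*
3. *If $d_i(\frac12-y_i)\ge0$, then $\mathrm E((d_iX_i)^+)\ge\kappa\lambda_i/q$.*
4. *For $i<D$, the probability that the round ends without failure and with $d_i$ reversed lies between $\kappa\,\eta_{i+1}^{\,i+2}\lambda_i$ and $C\lambda_i$.*

*Proof.* Condition on the past up to the start of the round, or up to a tick that does not end it. Let $J$ be the number of shaker steps before the next tick. Let $m_j$ be the number of variables that can trigger a shaker step after $j$ such steps. For $j\le q^2$ we have $m_j\ge\eta_0q^4/2$ and $|m_{j+1}-m_j|\le1$. Hence
$$\frac{\Pr(J=j+1)}{\Pr(J=j)}=\frac{m_j}{m_{j+1}+N}=1-o(1)$$
uniformly in this range. Also $\Pr(J>q^2)\le(1-N/n)^{q^2}=e^{-\Omega(q)}$. So each parity of $J$ has probability at least $1/3$. It follows that an available move with $m$ triggering variables is made at the next tick with probability at least $m/(3N)$.

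By Claim 5, the round thus ends within $O(1)$ further ticks with probability $\Omega(1)$. (At rest, any pick of a slack variable ends it.) The number of remaining ticks has a geometric tail and expectation $O(1)$, with constants independent of the $\eta_i$. This has two consequences.

First, except with probability $e^{-\Omega(q)}$, the round has at most $q$ ticks and at most $q^2$ shaker steps before each of them.

Second, for any set $U$ of variables outside the shaker, the conditional probability that a later tick of the round hits $U$ is $O(|U|/N)$. Apply this repeatedly and sum over the possible orders. For $m=O(1)$, the probability that distinct ticks of the round hit given sets $U_1,\dots,U_m$ is then
$$O\Big(\prod_{j=1}^m|U_j|/N\Big).\tag{8}$$

There are $O(q^2)$ car variables, so these two facts give the bound on failure. Without failure, $|X_0|\le1/(2q)$, and $|X_i|=O(q^{-2})$ for $i\ge1$. This proves item 1.

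Let $i\ge1$. For $o_i$ to increase, all $i+1$ cars of one train must be picked. The picks must include a variable of car 0 that was zero at the start, and there are at most $2(1-y_i)q^2$ of those. By (8), this has probability $O((1-y_i)q^{-i-1})$. Likewise, $o_i$ decreases with probability $O(y_iq^{-i-1})$. This gives item 2 for $i\ge1$. Applied to level $i+1$, it gives the upper bound in item 4.

Each car move in Claim 6 has at least $\eta_iq^2/2$ triggering variables, and at least $q^2/3$ if $d_i(\frac12-y_i)\ge0$. So the round follows that sequence with probability $\Omega((\eta_i/q)^{i+1})$ in general, and $\Omega(q^{-i-1})$ in the second case. Failure through shaker steps subtracts only $e^{-\Omega(q)}$. This gives item 3 for $i\ge1$. Applied to level $i+1$, it gives the lower bound in item 4.

It remains to treat $i=0$. During the first $q^3$ shaker steps of the round, at most $2(1-y_0)q^4$ variables can trigger an upward step. So the expected number of upward steps among them is $O((1-y_0)q)$ per tick, and hence per round. Dividing by $2q^4$ gives item 2, the downward case being symmetric.

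If $d_0(\frac12-y_0)\ge0$, then $m_j\ge q^4/3$ for $j\le q$. With probability $\Omega(1)$, the first tick comes after between $q$ and $q^2$ shaker steps and picks a slack variable. In that case $d_0X_0\ge q^{-3}/2$, which gives item 3. ∎

**The Pools Do Not Run Dry.** Put
$$\zeta=\frac{\kappa}{12C},\qquad \eta_D=\frac14,\qquad \eta_i=\frac{\zeta\kappa\,\eta_{i+1}^{\,i+2}}{24C}\quad(i<D),\qquad T=\Big\lfloor \frac{q^{D+3}}{20C}\Big\rfloor .$$
We stop observing the walk when a round fails or ends in an unsafe state.

**Claim 8.** *For large $q$, with probability at least $1/2$ we do not stop during the first $T$ rounds.*

*Proof.* By item 1 of Claim 7, some round fails with probability $O(1/q)$. By item 2, the expected total variation of $y_D$ is at most $1/20$. So $y_D$ leaves $[1/4,3/4]$ with probability at most $1/5$.

Fix $i<D$. At a rest state put
$$V=\begin{cases}(1+\zeta)\,e^{qy_i}&\text{if } d_i=+1,\\ e^{qy_i}&\text{if } d_i=-1.\end{cases}$$
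Set $V=0$ after a failure, and keep $V$ constant once we have stopped.

Consider a round that starts with $y_i\ge1-2\eta_i$, and let $V'$ be the value after it. For $|x|\le1$ we have $e^x-1\le2x^+-x^-/2$ and $1/3\le e^x\le3$. If $d_i=+1$, a reversal multiplies $V$ by $1/(1+\zeta)\le 1-\zeta/2$. So items 2 and 4 give
$$\mathrm E(V'/V)-1\le\lambda_i\big(4C\eta_i-\zeta\kappa\,\eta_{i+1}^{\,i+2}/6\big)=0 .$$
If $d_i=-1$, items 2, 3 and 4 give
$$\mathrm E(V'/V)-1\le\lambda_i\big(4C\eta_i-\kappa/2+3\zeta C\big)\le0 .$$

A round that starts with $y_i<1-2\eta_i$ ends with $V'\le6e^{q(1-2\eta_i)}$, and the initial value of $V$ obeys the same bound. After $T$ rounds we therefore have $\mathrm E(V)\le6(T+1)e^{q(1-2\eta_i)}$. By Markov's inequality, we stop with $y_i>1-\eta_i$ with probability at most $6(T+1)e^{-q\eta_i}=o(1)$. Claim 7 is symmetric under $(y_i,d_i)\mapsto(1-y_i,-d_i)$, so the same holds for $y_i<\eta_i$.

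The total probability of stopping is at most $1/5+o(1)$. ∎

The $\eta_i$ are now constants. In every round, with probability $\Omega(1)$, at least $q$ shaker steps precede the first tick. By Claim 8, the expected number of pivots is
$$\Omega(qT)=\Omega(q^{D+4})=\Omega(n^{1+D/4}).\tag{9}$$

For $r\ge14$, take $D=\lfloor r/7\rfloor-1$. For smaller $r$, use Theorem 2. Missing equations and variables can be supplied by new variables that are fixed at an interior value or are never improving.

**Theorem 3.** *For every fixed $r\ge1$ and all large $n$, there is a program (1) in general position with $r$ equations and $n$ variables, and a starting vertex, such that Random-Edge takes $\Omega(n^{r/28})$ expected pivots. The implied constant depends on $r$.*

If $\Delta(r+1,4r+2)=O(r)$, which is not known, then Theorems 1 and 3 show that the true exponent is $\Theta(r)$.

**Staircases.** The analysis used only (Φ1) and (Φ2). Both also hold if $\Phi$ lists the differences of consecutive cars separately for all trains. Take this $\Phi$, and order the pools by level, train and car number.

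The *span* of an equation is the interval from the first to the last pool that it involves. A pool lies in at most nine spans: one from (2), four from (3), two from (4) and two from (5).

Replace each equation by a chain of equations, one for each pool in its span. Each link adds the term of its pool to a running sum, and the last link also contains the slack variables and the right-hand side. The running sums are new variables, with bounds that are never attained; a shift makes their lower bounds zero. They are always basic, and the new polytope is affinely isomorphic to the old one. So Random-Edge behaves as before.

Assign each link to its pool. The new matrix has pattern $(G,9)$, where $G$ is a path. Since $D$ in (9) is arbitrary, no polynomial bounds the expected number of pivots on such matrices. Conversely, if a subgraph-closed class misses a path, then none of its graphs contains that path, and Claim 3 and Theorem 1 apply.

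**Theorem 4.** *Let $\mathcal G$ be a class of graphs closed under taking subgraphs, and fix $s\ge9$. Consider the programs (1) in general position whose matrix has pattern $(G,s)$ for some $G\in\mathcal G$, with arbitrary starting vertices. The expected number of Random-Edge pivots on them is bounded by a polynomial in $n$ if and only if some path does not belong to $\mathcal G$.*

## APPENDIX: Bland's rule with one equation

Theorem 1 does not hold for all pivot rules. Bland's rule enters the improving variable of least index. Let $\rho=1.01$, and consider
$$\text{maximize }\sum_j(-1)^jj\,x_j\quad\text{subject to}\quad\sum_jx_j=b,\quad0\le x_j\le\rho^j,$$
where $b$ is not a sum of upper bounds. Call a vertex *$i$-filled* if $x_i$ is basic, $x_1,\dots,x_{i-1}$ are full, and $x_{i+1},\dots,x_{i+4}$ are empty. Define *$i$-drained* by exchanging full and empty.

**Lemma 1.** *From an $i$-filled or $i$-drained vertex, Bland's rule makes at least $2^{\lfloor i/1000\rfloor}-1$ pivots before it stops or enters a variable of index greater than $i+4$.*

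*Proof.* We use induction on $i$. There is nothing to prove for $i<1000$. Let $i\geq1000$ and let the vertex be $i$-filled. For the drained case, exchange full with empty and even with odd, and reverse the order of the costs.

Let $j$ be one of the two even numbers in $\{i+1,\dots,i+4\}$. Consider the first moment at which no variable of index below $j$ is improving. So far only these variables have moved, so their total unused capacity is still less than $4\rho^j$.

At this moment $x_1,\dots,x_{j-10}$ are full. If one of them were not, the five variables $x_{j-1},x_{j-3},\dots,x_{j-9}$, which have lower cost, would all be empty. Their total capacity exceeds $5\rho^{j-9}>4\rho^j$, a contradiction.

Now $x_j$ is empty and has higher cost than all earlier variables, so it enters. It empties the basic variable and becomes basic, with unused capacity between $\rho^j/101$ and $\rho^j$. The rule then empties $x_1,x_2,\dots$ in turn, until $x_j$ is full and some $x_{i'}$ is basic. Since $\sum_{l\le m}\rho^l=101(\rho^m-1)$, we have $j-1000<i'\le j-14$. The vertex is therefore $i'$-drained.

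By induction, at least $2^{\lfloor i/1000\rfloor-1}-1$ further pivots follow, all with indices below $j$. Counting the pivot on $j$ as well, the two values of $j$ contribute at least $2^{\lfloor i/1000\rfloor}$ distinct pivots. ∎

For a suitable $b$ there is an $(n-4)$-filled vertex. From it, Bland's rule takes $2^{\Omega(n)}$ pivots, while Random-Edge takes at most $2n^2$ in expectation.
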